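\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Sol}{\mathcal{S}}

\begin{document}

\title{Capacity Constraints with Risk Aversion and Discounting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Perturb a hidden-action problem by multiplying output by $\alpha$ and averaging the agent's inverse utility with that of a risk-neutral agent who discounts as the principal does. Under a binding cap on the cost of effort, optimal contracts, measured in utility, are unchanged for $\alpha$ above a threshold. If utility is concave, returns to effort diminish, and contracts can be mixed with riskless pay, then the cap can be dropped at the threshold if and only if no larger capacity has a smaller threshold. This condition can fail even under risk neutrality, contrary to \citet{Clark2024}. It holds when contracts can be randomized and the cap is on expected cost. With one payment date and a freely chosen distribution, it also holds for relative entropy costs, and for smooth problems with small capacity.
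\end{abstract}

\section{Introduction}

People who work for others have a limited amount of effort to give. Once a manager has reached that limit, a larger stake in the firm produces no more work. If the manager dislikes risk, or is less patient than the investors, the larger stake can also be expensive. How should the limit be reflected in pay?

\citet{Clark2024} studies this question when both parties are risk-neutral and the cost of effort is capped. His theorem makes two assertions. The first is that optimal contracts stay optimal as output is scaled down to a fraction $\alpha^*$ of itself. The second is that at $\alpha^*$ the cap can be removed. He also states that $\alpha^*$ rises with capacity. He leaves three cases open: a risk-averse agent, payments at several dates with unequal discounting, and restrictions on actions other than a cap.

This paper extends the theorem to the first two cases, corrects its second assertion, and gives a negative answer in the third case.

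The extension rests on a different perturbation. When output is multiplied by $\alpha$, we also replace the agent's inverse utility function $h(v)$ by
\[
\alpha h(v)+(1-\alpha)v .
\]
If utility equals money, this changes nothing. Otherwise it moves the agent toward risk neutrality and toward the principal's discount rate. With this perturbation the first assertion holds for all increasing utility functions and any finite number of dates, with no convexity assumption (Theorem~\ref{thm:main}(i)). Some change of utility is needed: scaling output alone fails for every continuously differentiable concave utility that is not affine (Proposition~\ref{prop:pure}).

The idea is that an agent who receives net utility $r$ and exhausts capacity $k$ must receive expected utility $r+k$ from pay. The cap therefore acts as a budget on the utility of pay, and the perturbation puts a price on that budget. We make this exact for \emph{regular} problems: those with concave utility, diminishing returns to effort, and contracts that can be mixed with riskless pay.

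A budget cannot always be replaced by a price. Clark's second assertion and his monotonicity claim both fail in a regular, risk-neutral example with three states (Proposition~\ref{prop:counter}). In regular problems the two claims turn out to be equivalent: the cap can be removed at capacity $k$ exactly when no larger capacity has a smaller $\alpha^*$ (Theorem~\ref{thm:main}(iii)). Theorem~\ref{thm:prim} establishes both in three settings. One is any regular problem with contract lotteries and a cap on expected cost. In the other two there is one payment date and the agent chooses the distribution freely, at either a relative entropy cost or a smooth convex cost with small capacity.

For the third case, take risk-neutral parties, unrestricted pay, at least three states, and a smooth cost with positive definite Hessian. Among compact sets of full-support distributions, only the sets defined by a cap on cost can be replaced by a scaling of output for every output function (Theorem~\ref{thm:only}).

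Risk aversion changes the implications for capital structure. With a relative entropy cost and logarithmic utility, an unconstrained manager holds a fixed share of output above a debt. A binding cap makes that claim strictly convex between the debt and the ceiling on pay.

\section{Framework}

There is a finite set of states $\Omega$ and an output function $y:\Omega\to\mathbb{R}$. The agent privately picks a distribution $p$ from a nonempty compact set $\D\subseteq\Delta(\Omega)$ at a continuous cost $c(p)$, normalized so that $\min_\D c=0$.

Payments are made at dates $t=0,\dots,T$. All money is in present value at the principal's discount rate. The date-$t$ payment $b_t(\omega)$ lies in a compact interval and gives the agent utility $u_t(b_t(\omega))$. The function $u_t$ is continuous and strictly increasing, with range $I_t$ and inverse $h_t$. Following \citet{GrossmanHart1983}, we describe a \emph{contract} by the utilities $v_t=u_t(b_t)$ that it delivers. Contracts belong to a nonempty compact set $\V\subseteq\prod_t I_t^\Omega$. When $T=0$ we drop the subscript $t$.

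For a \emph{profile} $x=(v,p)$ write $c(x)=c(p)$ and
\[
\Pi(x)=E_p\Big[y-\sum_t h_t(v_t)\Big],\qquad G(x)=E_p\Big[\sum_t v_t\Big],\qquad U(x)=G(x)-c(x).
\]
These are the principal's payoff, the agent's utility from pay, and the agent's payoff.

For a \emph{capacity} $k\in(0,\infty]$, let $X_k$ be the set of profiles in which $v\in\V$ and $p$ maximizes $U(v,\cdot)$ over $\{p'\in\D:c(p')\le k\}$. This set is compact. The profiles feasible without a cap form $X_\infty$, and
\begin{equation}\label{eq:incl}
x\in X_\infty\ \text{ and }\ c(x)\le k\quad\Longrightarrow\quad x\in X_k .
\end{equation}
A utility level $r$ is \emph{efficient for $k$} if $U(x)=r$ for some $x$ that is Pareto optimal in $X_k$.

The problem is \emph{regular} if the following hold.
\begin{itemize}
\item[(R1)] Each $u_t$ is concave.
\item[(R2)] If $v\in\V$, $\tau\in[0,1]$, and $a\in\prod_t I_t$ is a contract that does not depend on the state, then $\tau v+(1-\tau)a\in\V$.
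\item[(R3)] For each $v\in\V$, the function $j\mapsto\max\{G(v,p):p\in\D,\ c(p)\le j\}$ is concave on $[0,\infty)$.
\end{itemize}

\section{Examples}

\subsection{Actions}

Condition (R3) holds whenever $\D$ and $c$ are convex. They are convex if the agent can randomize and the cap applies to expected cost. The condition also holds for effort in an interval, provided cost is convex in effort and $G$ is concave in effort under each feasible contract. Monotone contracts have this property under the assumptions of \citet{Rogerson1985}.

\subsection{Contracts}

Condition (R2) allows a minimum and a maximum wage, monotonicity in output, and the requirement that a payment depend only on information available at its date. It generally excludes a ceiling that varies with the state, such as $b\le y$. Theorem~\ref{thm:main}(i) does not use regularity and so covers such ceilings as well.

\subsection{Discounting}

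Let both parties be risk-neutral, with positive discount factors $\delta_P$ and $\delta_A$, and let $T=1$. Then $u_0(b)=b$ and $u_1(b)=(\delta_A/\delta_P)b$. The perturbation defined below gives the agent the discount factor $\delta$ that solves
\[
\frac1\delta=\frac{\alpha}{\delta_A}+\frac{1-\alpha}{\delta_P}.
\]

\section{Results}

For $\alpha\in[0,1]$, the \emph{$\alpha$-problem} has output $\alpha y$ and inverse utilities
\[
h_t^\alpha(v)=\alpha h_t(v)+(1-\alpha)v .
\]
The sets $\V$ and $\D$ and the cost $c$ are unchanged, and so is each $X_k$. A payment $b_t$ in the original problem corresponds to the payment $\alpha b_t+(1-\alpha)u_t(b_t)$ in the $\alpha$-problem. The principal's payoff becomes
\[
\Pi_\alpha=\alpha\Pi-(1-\alpha)G .
\]
For $T=0$ and $u(b)=b$ this is Clark's perturbation.

Fix $r$. Let $\Sol_k(\alpha)$ be the set of maximizers of $\Pi_\alpha$ over $\{x\in X_k:U(x)\ge r\}$, and let $V_k(\alpha)$ be the maximum. If $r$ is efficient for $k$, then $\Sol_k(1)$ is the set of Pareto optimal profiles that give the agent $r$. Define the \emph{threshold}
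\[
\alpha^*(k)=\inf\{\alpha\in[0,1]:c(x)=k\text{ for some }x\in\Sol_k(\alpha)\},
\]
with $\inf\emptyset=1$. By part (i) below, this agrees with Clark's threshold in his setting.\footnote{Clark keeps only those members of $\Sol_k(\alpha)$ that are best for the agent. We do not break ties. On $[\alpha^*,1]$ the two conventions can differ only at $\alpha^*$.} Finally, define the \emph{budget problem}, in which the agent faces no cap:
\[
J(j)=\max\{\Pi(x):x\in X_\infty,\ U(x)\ge r,\ G(x)\le r+j\},\qquad j\ge0 .
\]

\begin{theorem}\label{thm:main}
Let $0<k<\infty$, let $r$ be efficient for $k$, and write $\alpha^*=\alpha^*(k)$.
\begin{itemize}
\item[(i)] $\Sol_k(\alpha)=\Sol_k(1)$ for every $\alpha\in(\alpha^*,1]$, and $\Sol_k(1)\subseteq\Sol_k(\alpha^*)$. If $\alpha>0$, every $x\in\Sol_k(\alpha)$ with $c(x)=k$ belongs to $\Sol_k(1)$. If $\alpha^*<1$, every $x\in\Sol_k(1)$ has $c(x)=k$.
\end{itemize}
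Suppose also that the problem is regular, and let $N=\Sol_k(1)\cap X_\infty$.
\begin{itemize}
\item[(ii)] Each member of $\Sol_k(1)$ has the same distribution and payoffs as some member of $N$. If every $u_t$ is strictly concave, each member whose distribution has full support is itself in $N$. The set $N$ is the solution set of the budget problem at $j=k$, and
\begin{equation}\label{eq:formula}
\frac1{\alpha^*}=1+\inf_{0\le j<k}\frac{J(k)-J(j)}{k-j}.
\end{equation}
\item[(iii)] The following are equivalent:
\begin{itemize}
\item[(a)] some member of $\Sol_k(\alpha^*)$ belongs to $\Sol_\infty(\alpha^*)$;
\item[(b)] $N\subseteq\Sol_\infty(\alpha^*)$;
\item[(c)] $\alpha^*(j)\ge\alpha^*(k)$ for every finite $j>k$, with $r$ held fixed;
\item[(d)] for some $\lambda\ge0$, $J(j)\le J(k)+\lambda(j-k)$ for all $j\ge0$.
\end{itemize}
When they hold, $N$ and $\Sol_\infty(\alpha^*)$ contain the same profiles of cost $k$. When they fail, no member of $\Sol_k(1)$ of cost $k$ belongs to $\Sol_\infty(\alpha)$ for any $\alpha\in[0,1]$.
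\end{itemize}
\end{theorem}

Condition (a) corresponds to Clark's second assertion, and (c) is his monotonicity claim. We say that the cap is \emph{removable} when (a)--(d) hold.

The next theorem derives removability from primitives. A \emph{contract lottery} draws one of finitely many contracts in $\V$. The agent sees the draw before acting, and the cap applies to cost averaged over draws. Gradients and Hessians of $c$ are taken along the simplex, that is, in $L=\{w\in\mathbb{R}^\Omega:\sum_\omega w(\omega)=0\}$.

\begin{theorem}\label{thm:prim}
\leavevmode
\begin{itemize}
\item[(A)] In a regular problem with contract lotteries, Theorem~\ref{thm:main} (without its clause on strict concavity) remains true, and the cap is removable for every $k\in(0,\infty)$ and every $r$ efficient for $k$.

\item[(B)] Let $T=0$, let $u$ be concave, and let $\D=\Delta(\Omega)$. Suppose that
\begin{gather*}
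c(p)=\theta\sum_\omega p(\omega)\log\frac{p(\omega)}{q(\omega)},\\
\V=\{v\in I^\Omega:v(\omega)-v(\omega')\le d(\omega,\omega')\text{ for all }\omega,\omega'\},
\end{gather*}
where $\theta>0$, $q$ has full support, and $d(\omega,\omega')\in[0,\infty]$. Then the cap is removable for every $k\in(0,\infty)$ and every $r$ efficient for $k$. The set $\Sol_\infty(\alpha^*)$ is a single profile, and it equals $\Sol_k(1)$ if $u$ is strictly concave.

\item[(C)] Let $T=0$, $\D=\Delta(\Omega)$ and $\V=I^\Omega$, and let $y$ be nonconstant. Let $c$ be convex, zero at a full-support $q$, and $C^3$ near $q$, with positive definite Hessian $Q$ at $q$. Let $h$ be convex, and $C^2$ near an interior point $r$ of $I$. Then, for all small $k>0$, $r$ is efficient, the cap is removable, and $N$ is a single profile. As $k\to0$, its payments and the threshold satisfy
\[
b=h(r)+h'(r)\,\alpha^*\,(y-E_q[y])+O(k),\qquad
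\alpha^*=\sqrt{\frac{2k}{\bar y\cdot Q^{-1}\bar y}}+O(k),
\]
where $\bar y$ is the orthogonal projection of $y$ on $L$.
\end{itemize}
\end{theorem}

Part (B) gives the full equivalence for every strictly risk-averse agent: the capped problem and the uncapped $\alpha^*$-problem have the same solution. Part (C) says that tight capacity makes optimal pay affine in output to leading order, whatever the agent's risk aversion.

Three further results, proved in the Appendix, mark the limits of the equivalence. The first shows that removability needs more than regularity.

\begin{proposition}\label{prop:counter}
There is a regular problem with three states, $T=0$ and $u(b)=b$, in which $r=2$ is efficient for capacities $2$ and $3$,
\[
\alpha^*(2)=\tfrac23>\tfrac8{15}=\alpha^*(3),
\]
and the cap $k=2$ is not removable.
\end{proposition}

The second shows that the utility function has to be perturbed.

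\begin{proposition}\label{prop:pure}
Let $T=0$ and let $h$ be convex, not affine, and $C^1$ on $I$ with $h'>0$. There is a three-state problem as in Theorem~\ref{thm:prim}(B), and a Pareto optimal $x^*\in X_k$ with $c(x^*)=k$, with the following property. If output is replaced by $\beta y$ and $h$ is left unchanged, then $x^*$ is Pareto optimal in $X_k$ only for $\beta=1$, and it is Pareto optimal in $X_\infty$ for no $\beta$.
\end{proposition}

The third concerns other restrictions on actions. Here we take the most favorable case, with risk-neutral parties and unrestricted payments. The principal can then sell the output for a fee, so the Pareto optimal distributions are those that maximize $E_p[y]-c(p)$.

\begin{theorem}\label{thm:only}
Let $|\Omega|\ge3$. Let $c$ be continuous and convex on $\Delta(\Omega)$, zero at a full-support $q$, nonnegative, and $C^2$ with positive definite Hessian on the relative interior. Let $K$ be a nonempty compact subset of the relative interior, not necessarily convex. The following are equivalent:
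\begin{itemize}
\item[(a)] for every $y$ there is $\alpha\in[0,1]$ such that some maximizer of $E_p[y]-c(p)$ over $K$ maximizes $\alpha E_p[y]-c(p)$ over $\Delta(\Omega)$;
\item[(b)] $K=\{p:c(p)\le k\}$ for some $k\ge0$.
\end{itemize}
\end{theorem}

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}

There are four steps. Step 1 proves (i). Step 2 shows that the principal need not rely on the cap to deter deviations. Steps 3 and 4 prove (ii) and (iii).

\paragraph{Step 1.}
Let $A$ be the set whose infimum defines $\alpha^*$. Take $\alpha\in A$, a profile $x\in\Sol_k(\alpha)$ with $c(x)=k$, and any $x^*\in\Sol_k(1)$. Since $U(x^*)=r\le U(x)$,
\[
\Pi(x^*)\ge\Pi(x),\qquad G(x^*)\le r+k\le G(x).
\]
Hence $\Pi_\alpha(x^*)\ge\Pi_\alpha(x)$. So $x^*\in\Sol_k(\alpha)$ and the two values are equal. If $\alpha>0$, equality forces $\Pi(x)=\Pi(x^*)$, so $x\in\Sol_k(1)$. If $\alpha<1$, it forces $G(x^*)=r+k$, so $c(x^*)=k$.

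For $\beta\in(\alpha,1)$, the function $\Pi_\beta$ is a strict convex combination of $\Pi_\alpha$ and $\Pi_1$, and these have a common maximizer. Therefore
\[
\Sol_k(\beta)=\Sol_k(\alpha)\cap\Sol_k(1)=\Sol_k(1).
\]
Thus $[\alpha,1]\subseteq A$, and $\Sol_k(\beta)=\Sol_k(1)$ for all $\beta>\alpha^*$. If $\alpha^*<1$, letting $\beta\downarrow\alpha^*$ gives $\Sol_k(1)\subseteq\Sol_k(\alpha^*)$. If $\alpha^*=1$ that inclusion is trivial. This proves (i). The argument uses neither compactness nor continuity in the profile.

\paragraph{Step 2.}
From now on the problem is regular.

\begin{lemma}\label{lem:ins}
Let $0<j<\infty$ and $x=(v,p)\in X_j$. There is $\tau\in(0,1]$ such that the contract
\[
\hat v_t=\tau v_t+(1-\tau)E_p[v_t]
\]
gives a profile $\hat x=(\hat v,p)\in X_\infty$ with $G(\hat x)=G(x)$ and $\Pi(\hat x)\ge\Pi(x)$. The inequality is strict if every $u_t$ is strictly concave, $p$ has full support, and $x\notin X_\infty$.
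\end{lemma}

\begin{proof}
Let $m(i)=\max\{G(v,p'):p'\in\D,\ c(p')\le i\}$, which is concave by (R3). Every $p'$ gives the agent at most $m(c(p'))-c(p')$. For every $i$, some $p'$ of cost at most $i$ gives at least $m(i)-i$. Hence $c(p)$ maximizes $m(i)-i$ on $[0,j]$, and $G(x)=m(c(p))$.

If $c(p)<j$, concavity makes $c(p)$ a maximizer on $[0,\infty)$, and we put $\sigma=1$. If $c(p)=j$, let $\sigma$ be the left derivative of $m$ at $j$, which is finite and at least $1$. In both cases $c(p)$ maximizes $m(i)-\sigma i$ on $[0,\infty)$. So $p$ maximizes $G(v,\cdot)-\sigma c$ on $\D$.

Put $\tau=1/\sigma$. By (R2), $\hat v\in\V$. Under $\hat v$ the agent's objective is $\tau(G(v,\cdot)-\sigma c)$ plus a constant, so $\hat x\in X_\infty$. Clearly $G(\hat x)=G(x)$. By (R1) each $h_t$ is convex, so
\[
E_p[h_t(\hat v_t)]\le\tau E_p[h_t(v_t)]+(1-\tau)h_t(E_p[v_t])\le E_p[h_t(v_t)].
\]
If $x\notin X_\infty$ then $\hat v\ne v$, so $\tau<1$ and some $v_t$ is nonconstant. Strict convexity and full support then make the second inequality strict for that $t$.
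\end{proof}

The profiles $\hat x$ and $x$ have the same $U$ and $c$, and $\Pi_\alpha(\hat x)\ge\Pi_\alpha(x)$ for every $\alpha$. Consequently
\begin{equation}\label{eq:Vle}
V_j(\alpha)\le V_\infty(\alpha).
\end{equation}

We also need a riskless profile. Take $(v,p)\in\Sol_k(1)$ and $q\in\D$ with $c(q)=0$. Then $G(v,q)\le r\le G(v,p)$, so $r\in\sum_tI_t$. By (R2) there is a state-independent contract with total utility $r$. Together with $q$ it forms a profile $x^0\in X_\infty$ with $G(x^0)=U(x^0)=r$. In particular, $J(j)$ is defined for all $j\ge0$. Comparing any $x\in\Sol_\infty(\alpha)$ with $x^0$ gives
\begin{equation}\label{eq:small}
0\le(1-\alpha)(G(x)-r)\le\alpha M,
\end{equation}
where $M=\sup\Pi-\inf\Pi<\infty$.

\paragraph{Step 3.}
If $x\in\Sol_k(1)$, then $\hat x\in X_k$ by \eqref{eq:incl}. So $\hat x\in N$ and $\Pi(\hat x)=\Pi(x)$. Together with the strict case of Lemma~\ref{lem:ins}, this gives the first two claims of (ii).

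A profile that is feasible in the budget problem at $j\le k$ has cost at most $k$, and so lies in $X_k$. Every member of $N$ is feasible in the budget problem at $k$. Hence $J(k)=V_k(1)$, and the solution set is $N$.

For $\alpha\in(0,1]$ put $\lambda=(1-\alpha)/\alpha$, so that $\Pi_\alpha/\alpha+\lambda r=\Pi-\lambda(G-r)$. We claim that
\begin{align}
V_\infty(\alpha)/\alpha+\lambda r&=\max_{j\ge0}\,\{J(j)-\lambda j\},\label{eq:dual1}\\
V_k(\alpha)/\alpha+\lambda r&=\max_{0\le j\le k}\{J(j)-\lambda j\}.\label{eq:dual2}
\end{align}
Evaluating the objective at a solution of the budget problem at $j$ gives ``$\ge$'' in both. For ``$\le$'', take a feasible $x$ with $U(x)\ge r$ and put $j=G(x)-r\ge0$. If $x\in X_\infty$, then $\Pi(x)\le J(j)$. If $x\in X_k$ and $j\le k$, then $\Pi(x)\le\Pi(\hat x)\le J(j)$. If $x\in X_k$ and $j>k$, then $\Pi(x)-\lambda j\le J(k)-\lambda k$. This proves the claim.

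Let $\ell$ be the infimum in \eqref{eq:formula}. It is finite, and it is nonnegative because $J$ is nondecreasing. The point $k$ attains the maximum in \eqref{eq:dual2} exactly when $\lambda\le\ell$. We show that, for $\alpha\in(0,1)$, this is equivalent to $\alpha\in A$.

Take $x^*\in N$. If $\alpha\in A$, Step 1 gives $x^*\in\Sol_k(\alpha)$ and $G(x^*)=r+k$, so $k$ attains the maximum. Conversely, suppose $0<\lambda\le\ell$. Then $J(j)<J(k)$ for all $j<k$, which forces $G(x^*)=r+k$ and so $c(x^*)=k$. By \eqref{eq:dual2}, $x^*\in\Sol_k(\alpha)$, so $\alpha\in A$.

Thus $A$ omits all small positive $\alpha$, and by Step 1 it omits $0$ as well. It follows that $\alpha^*=1/(1+\ell)>0$, which is \eqref{eq:formula}.

\paragraph{Step 4.}
We show that each of (a)--(d) is equivalent to
\begin{equation}\label{eq:nogap}
V_k(\alpha^*)=V_\infty(\alpha^*).
\end{equation}
For (a) and (b) this follows from $\emptyset\ne N\subseteq\Sol_k(\alpha^*)\cap X_\infty$.

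By \eqref{eq:dual1} and \eqref{eq:dual2}, equation \eqref{eq:nogap} says that the inequality in (d) holds with $\lambda=\ell$. Suppose it holds with some $\lambda$. The values $j<k$ give $\lambda\le\ell$, so it holds with $\ell$ for $j>k$. It holds with $\ell$ for $j<k$ by the definition of $\ell$. So (d) is equivalent to \eqref{eq:nogap}.

Suppose \eqref{eq:nogap} holds, and take $x^*\in N$ and $j>k$. By (b), \eqref{eq:incl} and \eqref{eq:Vle}, $x^*\in\Sol_j(\alpha^*)$. Let $\alpha<\alpha^*$ and $x\in\Sol_j(\alpha)$. Write $\Delta\Pi=\Pi(x^*)-\Pi(x)$ and $\Delta G=G(x^*)-G(x)$. Optimality of the two profiles gives
\[
\alpha\,\Delta\Pi\le(1-\alpha)\Delta G,\qquad \alpha^*\Delta\Pi\ge(1-\alpha^*)\Delta G .
\]
Multiplying the first by $\alpha^*$ and the second by $\alpha$ yields $(\alpha^*-\alpha)\Delta G\ge0$. Hence $c(x)\le G(x)-r\le G(x^*)-r\le k<j$. This proves (c).

Suppose \eqref{eq:nogap} fails. The values are continuous in $\alpha$ and $\alpha^*>0$, so $V_\infty(\alpha)>V_k(\alpha)$ for some $\alpha<\alpha^*$. Take $x\in\Sol_\infty(\alpha)$ and put $j=c(x)$. By \eqref{eq:incl}, $j>k$. By \eqref{eq:incl} and \eqref{eq:Vle}, $x\in\Sol_j(\alpha)$. So $\alpha^*(j)\le\alpha<\alpha^*(k)$, and (c) fails.

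Two claims remain. A member of $\Sol_\infty(\alpha^*)$ of cost $k$ lies in $\Sol_k(\alpha^*)$ by \eqref{eq:incl} and \eqref{eq:Vle}, and hence in $N$ by (i). Together with (b), this gives the first claim. For the second, let $x\in\Sol_k(1)\cap\Sol_\infty(\alpha)$ have cost $k$. Then $G(x)=r+k$ and $\Pi(x)=J(k)$, and $\alpha>0$ by \eqref{eq:small}. So $k$ attains the maximum in \eqref{eq:dual1}, and (d) holds. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:prim}}

\paragraph{Part (A).}
A profile is now a finite list $(\pi_z,v^z,p^z)$, where $\pi_z>0$ is the probability of draw $z$. The quantities $\Pi$, $G$ and $c$ are averages over $z$. Implication \eqref{eq:incl} still holds.

Lemma~\ref{lem:ins} also extends. For a fixed lottery, the largest average $G$ attainable at average cost at most $i$ is concave in $i$, by (R3) applied to each draw. The proof of the lemma then gives one $\sigma\ge1$ such that each $p^z$ maximizes $G(v^z,\cdot)-\sigma c$. We contract each $v^z$ toward its mean under $p^z$ by the factor $1/\sigma$.

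Without a cap, a lottery profile is feasible exactly when each component is feasible. So the attainable triples $(\Pi,G,c)$ form the convex hull of the deterministic ones, which is compact. By the lemma and \eqref{eq:incl}, the maxima under a cap are attained too. The riskless profile $x^0$ is obtained as before, by averaging over draws. These are the only facts used in Steps 1--4, so Theorem~\ref{thm:main} applies. Convexity of the set of triples makes $J$ concave. Since $J$ is nondecreasing and $k>0$, condition (d) holds.

\medskip
The other two parts use the following criterion.

\begin{lemma}\label{lem:unique}
Let the problem be regular and let $r$ be efficient for $k$. Suppose that $\Sol_\infty(\alpha)=\{x_\alpha\}$ for every $\alpha\in(0,\alpha_0]$. If $k\le G(x_{\alpha_0})-r$, or if $\alpha_0=1$, then the cap is removable.
\end{lemma}

\begin{proof}
By compactness and uniqueness, $x_\alpha$ is continuous in $\alpha$. By \eqref{eq:small}, $G(x_\alpha)\to r$ as $\alpha\to0$. So if $k\le G(x_{\alpha_0})-r$, there is $\alpha\in(0,\alpha_0]$ with $G(x_\alpha)=r+k$. Then $J(k)\ge\Pi(x_\alpha)$, so $k$ attains the maximum in \eqref{eq:dual1} and (d) holds. If $\alpha_0=1$ and $k>G(x_1)-r$, then $J(k)=V_\infty(1)$, and (d) holds with $\lambda=0$.
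\end{proof}

\paragraph{Part (B).}
The problem is regular. Put $z(\omega)=e^{v(\omega)/\theta}$ and $Z(z)=E_q[z]$. Without a cap, the agent's unique best response is $p=qz/Z$, and $U=\theta\log Z$. The restrictions $v\in\V$ and $U\ge r$ are linear inequalities in $z$, so they define a convex set. On this set $\Pi_\alpha=\Phi(z)/Z(z)$, where
\begin{equation}\label{eq:Phi}
\Phi(z)=\sum_\omega q(\omega)z(\omega)\big[\alpha y(\omega)-h^\alpha(\theta\log z(\omega))\big].
\end{equation}
The function $h^\alpha$ is convex and strictly increasing. The right derivative of $s\mapsto s\,h^\alpha(\theta\log s)$ is $h^\alpha+\theta(h^\alpha)'_+$ evaluated at $\theta\log s$, which is strictly increasing. So $\Phi$ is strictly concave.

Suppose two distinct points both attained the maximal ratio $V$. The strictly concave function $\Phi-VZ$ would vanish at both and be positive at their midpoint, a contradiction. So $\Sol_\infty(\alpha)$ is a single profile for every $\alpha$, and Lemma~\ref{lem:unique} applies with $\alpha_0=1$. By (b), $N=\Sol_\infty(\alpha^*)$.

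By Lemma~\ref{lem:ins}, every distribution that occurs in $X_k$ is an uncapped best response, and so has full support. If $u$ is strictly concave, Theorem~\ref{thm:main}(ii) gives $\Sol_k(1)=N$.

\paragraph{Part (C).}
The problem is regular, and $q$ is the only zero of $c$. On a small closed ball $B$ around $q$ in the relative interior of the simplex, define the $C^2$ map
\[
s(p)=\nabla c(p)+\big(c(p)-E_p[\nabla c(p)]\big)\mathbf 1 .
\]
It satisfies $s(q)=0$ and $E_p[s(p)]=c(p)$. By convexity of $c$, a profile with $v\in\V$ and $p\in B$ lies in $X_\infty$ and gives the agent $U$ exactly when $v=U\mathbf 1+s(p)$. Choose $B$ so small that the Hessian of $c$ is positive definite on $B$, and all coordinates of $r\mathbf 1+s(p)$ lie in an open subinterval of $I$ on which $h$ is $C^2$. Then any such profile with $U>r$ is strictly worse, for every $\Pi_\alpha$, than $(r\mathbf 1+s(p),p)$.

Choose $k_1>0$ such that $\{c\le k_1\}$ lies in the interior of $B$. For $k\le k_1$, Lemma~\ref{lem:ins} and the last observation show that every member of $\Sol_k(1)$ has $U=r$. So $r$ is efficient for $k$.

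By \eqref{eq:small}, when $\alpha$ is small every member of $\Sol_\infty(\alpha)$ has cost at most $k_1$. It therefore has $U=r$, and its distribution maximizes
\[
\alpha\phi(p)-(1-\alpha)c(p)\quad\text{over }B,\qquad\text{where }\phi(p)=E_p\big[y-h(r\mathbf 1+s(p))\big].
\]
Since $\phi$ is $C^2$, there is $\alpha_0\in(0,1)$ such that for $\alpha\le\alpha_0$ this reduction is valid and the objective is strictly concave on $B$. Its unique maximizer $p_\alpha$ is interior, so
\[
(1-\alpha)\nabla c(p_\alpha)=\alpha\nabla\phi(p_\alpha).
\]
Differentiating $E_p[s(p)]=c(p)$ at $q$ shows that $E_q[Ds(q)w]=0$ for all $w\in L$. Hence $\nabla\phi(q)=\bar y\ne0$, and $p_\alpha\ne q$ for $\alpha>0$.

The first-order condition gives $p_\alpha-q=O(\alpha)$, and then $\nabla c(p_\alpha)=\alpha\bar y+O(\alpha^2)$. Therefore
\begin{equation}\label{eq:exp}
s(p_\alpha)=\alpha(y-E_q[y])+O(\alpha^2),\qquad c(p_\alpha)=\tfrac12\alpha^2\,\bar y\cdot Q^{-1}\bar y+O(\alpha^3).
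\end{equation}

Let $0<k\le c(p_{\alpha_0})$. Lemma~\ref{lem:unique} shows that the cap is removable. By continuity, some $\alpha\le\alpha_0$ has $c(p_\alpha)=k$. The corresponding profile lies in $\Sol_k(\alpha)$, so $\alpha^*\le\alpha_0<1$. By Theorem~\ref{thm:main}, $N$ consists of the one profile with distribution $p_{\alpha^*}$, and $c(p_{\alpha^*})=k$. Since $c(p_\alpha)$ is continuous and positive on $(0,\alpha_0]$, we have $\alpha^*\to0$ as $k\to0$. Both expansions now follow from \eqref{eq:exp}. \hfill$\Box$

\section{Application to Capital Structure}

Take the setting of Theorem~\ref{thm:prim}(B), with payments restricted only to an interval $[0,\bar b]$. Let $u$ be $C^1$ with $u'>0$, and put $\lambda=1/\alpha^*-1$.

The contract in $N$ maximizes \eqref{eq:Phi}, with $\alpha=\alpha^*$, subject to the payment bounds and $Z=e^{r/\theta}$. These constraints are linear in $z$, so the Kuhn--Tucker conditions apply. They say that there is a constant $F$ such that
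\begin{equation}\label{eq:security}
\Psi(b(\omega))=\min\big\{\max\{y(\omega)-F,0\},\,\Psi(\bar b)\big\},
\end{equation}
where $\Psi$ is the strictly increasing function
\[
\Psi(b)=b+\lambda\big(u(b)-u(0)\big)+\theta\Big(\frac1{u'(b)}-\frac1{u'(0)}\Big).
\]
By condition (c), $\lambda$ weakly falls as capacity rises, for as long as the same $r$ remains efficient.

If $y\ge0$ and $F\ge0$, then $0\le b\le y$ and both parties' claims are nondecreasing in output. In that case the contract remains optimal when the restrictions of \citet{Innes1990} are added.

\subsection{A Risk-Neutral Manager}

If $u(b)=b$, then \eqref{eq:security} reads $b=\alpha^*\max\{y-F,0\}$ below the ceiling. Investors hold debt with face value $F$ and a share $1-\alpha^*$ of the equity. This is the capital structure that \citet{Clark2024} proposes. Here it is derived in a setting where the cap is known to be removable.

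\subsection{A Risk-Averse Manager}

If $u(b)=\log(1+b)$, then $\Psi(b)=(1+\theta)b+\lambda\log(1+b)$. Between the debt and the ceiling, the manager's marginal share of output is
\[
\frac{db}{dy}=\frac{1}{1+\theta+\lambda/(1+b)} .
\]
With $\lambda=0$ the share is constant. When the cap binds in the sense that $\alpha^*<1$, the share rises with output, as it would for a manager holding shares together with options. The cap lowers the share most where pay is low, because that is where a unit of money uses up the most of the utility budget.

\section{Discussion}

The closest earlier work is \citet{Clark2024}. The model, the threshold, and the comparison of optimal profiles in Step 1 come from that paper. A linear combination of $b$ and $u(b)$ appears in a first-order condition in its appendix, where no equivalence is obtained from it. The second assertion of its theorem is argued by taking limits of optima at which the cap is slack. The difficulty is that a slack cap may still exclude a distant profile that the principal prefers, as happens in Proposition~\ref{prop:counter}.

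\citet{ClarkReggiani2021} state the risk-neutral scaling result for information acquisition, and treat a risk-averse agent in an appendix. They observe that a risk-neutral agent's contract can be scaled down while the cap binds. Lemma~\ref{lem:ins} applies that idea in units of utility, holding the agent's payoff fixed.

Relative entropy costs are used by \citet{Hebert2018} to explain debt. \citet{MattssonWeibull2023} solve such a model for a risk-averse agent and obtain debt combined with a sharing rule, with fixed shares under logarithmic utility. The case $\lambda=0$ of \eqref{eq:security} is of their form. The term in $\lambda$ is the effect of capacity.

Several tools are classical. That a constraint can be priced exactly when the value function has a supporting line goes back to \citet{Everett1963}. Lotteries are used to convexify incentive problems by \citet{PrescottTownsend1984}. The passage from $\Phi/Z$ to $\Phi-VZ$ is the device of \citet{Dinkelbach1967}. The distance estimate in the proof of Theorem~\ref{thm:only} follows the flow-invariance argument of \citet{Bony1969} and \citet{Brezis1970}.

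\section{Conclusion}

The scaling of output extends to risk aversion and to unequal discounting once the agent's inverse utility is perturbed along with output. In regular problems a cap on effort is equivalent to a budget on the utility of pay. That budget can be replaced by the perturbation exactly when no larger capacity has a smaller threshold.

Two questions remain open. The conditions in Theorem~\ref{thm:prim} are sufficient, and we have not characterized the cost functions for which every cap is removable without lotteries. We also have no general criterion for removability when (R2) fails.

\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{prop:counter}}

Let $\Omega=\{0,1,2\}$, $y=(0,15,21)$, $\V=[0,21]^3$ and $r=2$. Let $q$ be uniform and let $\delta_i$ be the point mass at $i$. The feasible distributions and their costs are
\[
p=(1-a_1-a_2)q+a_1\delta_1+a_2\delta_2,\qquad c(p)=a_1+4a_2,
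\]
where $a_1,a_2\ge0$ and $a_1+a_2\le1$. The problem is regular. Since $E_p[y]=12+3a_1+9a_2$,
\[
\Pi_\alpha=12\alpha-2+(3\alpha-1)a_1+(9\alpha-4)a_2-(U-2).
\]

By Lemma~\ref{lem:ins}, the attainable pairs $(p,U)$ under a cap $k$ are those attainable in $X_\infty$ with $c(p)\le k$. In $X_\infty$ we have $U=\max\{E_q[b],\,b(1)-1,\,b(2)-4\}$. The contract $(0,3,3)$ implements every $p$ with $a_2=0$ at $U=2$. The contract $(0,0,6)$ implements every $p$ with $a_1=0$ at $U=2$. If both $a_1$ and $a_2$ are positive, then $b(1)=U+1$ and $b(2)=U+4$. In that case $U\ge E_q[b]\ge(2U+5)/3$, so $U\ge5$.

A profile with $a_1,a_2>0$ therefore yields at most $12\alpha-2+\max\{0,3\alpha-1,9\alpha-4\}-3$. For $k\in\{2,3\}$ we have $(9\alpha-4)(1-k/4)<3$, so such a profile is never optimal, with or without the cap. Hence, for these $k$,
\begin{align*}
V_k(\alpha)&=12\alpha-2+\max\{0,\ 3\alpha-1,\ (9\alpha-4)k/4\},\\
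V_\infty(\alpha)&=12\alpha-2+\max\{0,\ 3\alpha-1,\ 9\alpha-4\}.
\end{align*}
Every optimum has $U=2$, so $r=2$ is efficient. An optimum has cost $k$ only if $(a_1,a_2)=(0,k/4)$. This choice is optimal exactly when $(9\alpha-4)k/4\ge\max\{0,3\alpha-1\}$. That gives $\alpha^*(2)=2/3$ and $\alpha^*(3)=8/15$. Finally, $V_2(2/3)=7<8=V_\infty(2/3)$. \hfill$\Box$

\subsection{Proof of Proposition \ref{prop:pure}}

If $h+\theta h'$ were affine for two values of $\theta$, then $h$ would be affine. So we can choose $\theta>0$ such that $\psi=h+\theta h'$ is not affine on the interior of $I$. There is then a vector $v^*$ of three interior points such that $\mathbf 1$, $v^*$ and $\psi(v^*)$ are linearly independent. Let $q$ be uniform and $\V=I^\Omega$, and put
\[
p^*\propto e^{v^*/\theta},\quad x^*=(v^*,p^*),\quad r=U(x^*),\quad k=c(p^*)>0,\quad y=\psi(v^*)+v^*.
\]
Then $x^*\in X_\infty$, so $x^*\in X_k$.

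Extend $h$ to $\mathbb{R}$ by its tangent lines at the endpoints of $I$. For full-support $p$ define
\[
v^p=r\mathbf 1+\theta\log(p/q),\qquad W(p)=E_p[h(v^p)].
\]
Note that $v^{p^*}=v^*$. Up to multiples of $\mathbf 1$, the gradients of $W$ and $c$ are $\psi(v^p)$ and $v^p$. Both functions are convex, so $p^*$ maximizes $E_p[y]-W(p)-c(p)$.

Let $x=(v,p)\in X_k$ have $U(x)\ge r$. The contract given by Lemma~\ref{lem:ins} is $v^p+(U(x)-r)\mathbf 1$. Therefore
\[
\Pi(x)\le E_p[y]-W(p)\le\Pi(x^*)+c(p)-k\le\Pi(x^*),
\]
and the first inequality is strict if $U(x)>r$. So $x^*$ is Pareto optimal in $X_k$.

For $p$ near $p^*$, the profile $(v^p,p)$ lies in $X_\infty$ and gives the agent $r$. It lies in $X_k$ if $c(p)=k$. Suppose $x^*$ is Pareto optimal for output $\beta y$ in either set. Then $p^*$ locally maximizes $\beta E_p[y]-W(p)$ on $\{c=k\}$. Since $\nabla c(p^*)\ne0$, the vector
\[
\beta y-\psi(v^*)=(\beta-1)\psi(v^*)+\beta v^*
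\]
lies in the span of $\mathbf 1$ and $v^*$. This forces $\beta=1$. In $X_\infty$ the local maximum is unconstrained, so the same vector must be a multiple of $\mathbf 1$. For $\beta=1$ it equals $v^*$, which is not. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:only}}

Assume (b). If $k=0$, take $\alpha=0$. If $k>0$, then $c(q)<k$, so the convex program over $K$ has a Lagrange multiplier $\mu\ge0$. Take $\alpha=1/(1+\mu)$.

Now assume (a). The point $q$ is the only minimizer of $c$, so taking $y=0$ shows that $q\in K$. For $p\ne q$ in the relative interior, put $n(p)=\nabla c(p)/|\nabla c(p)|$.

\paragraph{Step 1: normals to $K$ point along $n$.}
Let $w\in\Delta(\Omega)\setminus K$, and suppose that $p\ne q$ is a nearest point of $K$ to $w$. Put $\nu=w-p$. Then $\nu\cdot(p'-p)\le\frac12|p'-p|^2$ for all $p'\in K$. The convex hull of $K$ is a compact subset of the relative interior, so there is $m>0$ with
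\[
c(p')\ge c(p)+\nabla c(p)\cdot(p'-p)+m|p'-p|^2\qquad\text{for all }p'\in K.
\]
For $y=\nabla c(p)+m\nu$, these two inequalities make $p$ the unique maximizer of $E_{p'}[y]-c(p')$ over $K$. By (a), $\alpha y=\nabla c(p)\ne0$ for some $\alpha\in[0,1]$. So $\alpha>0$ and $\alpha m\nu=(1-\alpha)\nabla c(p)$. Since $\nu\ne0$, we obtain $\nu/|\nu|=n(p)$.

\paragraph{Step 2: paths of nonincreasing cost stay in $K$.}
Let $\gamma$ be a $C^1$ path on $[0,1]$ in the relative interior that avoids $q$. Suppose that $\gamma(0)\in K$ and that $c\circ\gamma$ is nonincreasing. The distance $\rho(t)$ from $\gamma(t)$ to $K$ is Lipschitz. There are $\varepsilon,C>0$ such that $|p-\gamma(t)|\le\varepsilon$ implies that $n(p)$ is defined and $|n(p)-n(\gamma(t))|\le C|p-\gamma(t)|$.

Take $t\in(0,1)$ at which $\rho$ is differentiable and $0<\rho(t)\le\varepsilon$. Let $p$ be a nearest point of $K$ to $\gamma(t)$. We have $\rho(\cdot)\le|\gamma(\cdot)-p|$ with equality at $t$, so the two derivatives agree at $t$. By Step 1 and $n(\gamma(t))\cdot\gamma'(t)\le0$,
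\[
\rho'(t)=n(p)\cdot\gamma'(t)\le\big(n(p)-n(\gamma(t))\big)\cdot\gamma'(t)\le C|\gamma'(t)|\,\rho(t).
\]
Since $\rho(0)=0$, Gronwall's inequality gives $\rho\equiv0$.

\paragraph{Step 3: $K$ is a sublevel set.}
Let $k=\max_Kc$. If $k=0$, then $K=\{q\}$ and we are done. Otherwise, let $E$ be the set of unit vectors $e\in L$ such that the ray from $q$ in direction $e$ meets $K\cap\{c=k\}$. The set $E$ is nonempty and compact.

It is also open in the unit sphere of $L$. The radial derivative of $c$ is positive at each point of $K\cap\{c=k\}$. By the implicit function theorem, the level set $\{c=k\}$ is locally a $C^1$ graph over directions. By Step 2, nearby points of this graph lie in $K$.

Because $|\Omega|\ge3$, the sphere is connected, so $E$ is the whole sphere. Cost is strictly increasing along rays from $q$. Hence $\{c\le k\}$ is the union of the segments that join $q$ to the points of $K\cap\{c=k\}$. Step 2, applied to paths that move inward along these segments, gives $\{c\le k\}\subseteq K$. The reverse inclusion holds by the choice of $k$. \hfill$\Box$

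\end{document}
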